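# Insertion, Retraction, and the Growth of Error in Causal Trees

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A tree of hidden causes can be assembled from the correlations among its $n$ leaves by joining the leaves one at a time. This paper determines how much accuracy is lost, in the worst case, when each log-correlation carries an error of at most a known $\varepsilon$, each leaf must be placed before the next is seen, and no placement is undone. Procedures that see all the data in advance are known to achieve error $O(\varepsilon)$.

The first part gives lower bounds. Every deterministic procedure can be led to a topology that misfits the log-correlations by $\Omega(n\varepsilon)$, however its links are then weighted. Carrying $R\le 2^{\sqrt n}$ alternative trees still leaves an error of $\Omega((n/R+\log n)\varepsilon)$, and adding randomization leaves $\Omega(\varepsilon\log n)$. For symmetric binary variables with correlations of at least 1/3, growing a single tree to a small error $\delta$ requires $\Omega(\delta^{-2}\log^2 n)$ samples, whereas $O(\delta^{-2}\log n)$ suffice without the restriction.

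The second part gives polynomial-time procedures that attain the bounds in $\varepsilon$ up to constant factors. In particular, on inputs fixed in advance, one random number reduces the amplification of error from $\Theta(n)$ to $\Theta(\log n)$ with high probability. For samples, a factor of $\log n$ remains between our bounds.

## 1. Introduction

Pearl [12, Section 3] showed that if $n$ binary variables are the leaves of a tree of binary hidden causes, then the tree can be recovered from their exact pairwise correlations. His procedure takes the variables in turn and joins each to the tree built so far. He also reported that it is fragile when the correlations are only estimated, and he traced the trouble to its inability to take back an early decision. As a remedy, he suggested placing each leaf in the light of many previously structured triplets instead of one.

We ask how much any remedy of this kind can achieve. A procedure may consult everything it has seen, compute without limit, toss coins, and carry several trees at once. It may not withdraw what a tree has asserted. The question also arises when a phylogeny is updated with new taxa, where the instability of earlier arrangements has been studied empirically [5].

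### 1.1. Trees and their defects

Let $T^*$ be the true tree, with positive correlations on its links. Correlations multiply along paths, so the *distance* $d_{xy}=-\ln\rho_{xy}$ between two leaves is a sum of link lengths. Conversely, any nonnegative lengths are realized by the *symmetric model*, in which the root is a fair $\pm1$ variable and each link of length $l$ independently reverses the sign with probability $(1-e^{-l})/2$. Estimates $\hat d$ are *$\varepsilon$-accurate* if $|\hat d_{xy}-d_{xy}|\le\varepsilon$ for all pairs.

**Definition 1.1.** (a) A tree *displays* $wx|yz$, for four distinct leaves, if one of its links separates $w,x$ from $y,z$.

(b) The *weight* of $wx|yz$ is $\ell(wx|yz)=\frac12(d_{wy}+d_{xz}-d_{wx}-d_{yz})$.

(c) The *defect* $\Delta(T)$ is the largest weight of a 4-tuple of leaves of $T$ that $T$ does not display, or 0 if no such weight is positive.

If $T^*$ displays $wx|yz$, the weight is the length of the path joining the $w$–$x$ path to the $y$–$z$ path. Otherwise the weight is at most 0.

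The defect measures the damage that cannot be repaired by adjusting link strengths. Let $E(T)$ be the least value of $\max_{x,y}|d'_{xy}-d_{xy}|$ over all distances $d'$ given by nonnegative link lengths on $T$. Then (see Appendix A)

$$\tfrac12\Delta(T)\le E(T)\le 2\Delta(T).\tag{1}$$

When all estimates are available at once, errors need not be amplified. The algorithm of Agarwala et al. [1] fits a tree in polynomial time to within three times the least possible maximum error. Its distances are therefore within $4\varepsilon$ of $d$, and its defect is at most $8\varepsilon$.

We shall often choose a point of $T^*$ as a root. Let $u(x,y)$ be the depth at which the paths from the root to $x$ and $y$ part, with $u(x,x)=\infty$. Then

$$u(x,z)\ge\min\{u(x,y),u(y,z)\},\tag{2}$$

$$\ell(wx|yz)=u(w,x)+u(y,z)-u(w,y)-u(x,z).\tag{3}$$

### 1.2. Procedures that never retract

The leaves arrive in an order that the procedure does not control. Each brings the estimates of its distances to the earlier leaves. The procedure knows $n$ and $\varepsilon$.

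**Definition 1.2.** (a) A *nonretracting procedure of width $R$* holds, after each arrival, at most $R$ trees on the leaves seen so far. Each tree has a designated parent among those held one step earlier, and displays every 4-tuple that its parent displays.

(b) At the end the procedure names one of its trees. Its *loss* is the largest defect of that tree and its ancestors.

An *insertion procedure* obtains each tree from its parent by joining the new leaf to a link or an internal node. Pearl's procedure, with or without the suggested remedy, is a deterministic insertion procedure of width 1. Insertion never changes the topology of earlier leaves, so its loss is simply the defect of the final tree.

Definition 1.2 also admits more cautious procedures, which leave a node of high degree unresolved and refine it later. We charge for the ancestors because otherwise a procedure could hold a star until the last step. If a procedure tosses coins, its input is fixed before they are tossed.

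### 1.3. Outline and summary of results

Section 2 proves lower bounds for all nonretracting procedures, and Section 3 attains them with insertion procedures. The resulting worst-case values are as follows.

| Procedure | Loss divided by $\varepsilon$ |
|---|---|
| Deterministic, width 1 | $\Theta(n)$ |
| Deterministic, width $R\le2^{\sqrt n}$ | $\Theta(n/R+\log n)$ |
| Randomized, width $R\le2^{\sqrt n}$ | $\Theta(\log n)$ |
| Randomized, width 1, leaves in random order | $\Theta(\log n)$ |

The bounds in the last two rows hold with probability at least $1-1/n$ for large $n$. Section 2.5 also shows that a logarithmic penalty arises from ordinary sampling error. We write $\log$ for the logarithm to base 2.

## 2. The Spread of an Early Decision

### 2.1. Long links and long paths

The known guarantees for insertion are reassuring. Bordewich and Mihaescu [2] proved that the greedy insertion algorithm GreedyBME recovers every true link of length at least $3\varepsilon$. Gronau, Moran and Snir [8] obtained guarantees for long links with an incremental method that may also contract links. A guarantee for long links, however, does not cover a long *path* made of short links. No single link of such a path matters much, but the path as a whole has a large effect on the correlations. Our examples are of this kind.

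The closest negative results concern online embeddings of metrics. Newman and Rabinovich [11, Theorem 3.2] showed that a deterministic online embedding into a tree can be forced to have multiplicative distortion $2^{\lfloor(n-4)/2\rfloor}$. They maintain two paths that cross in the procedure's tree and repeatedly replace their endpoints. We borrow this device in Lemma 2.1.

Their points lie on a circle, whose additive distance from every tree is comparable to its diameter, so their example does not show any amplification of a small error. Randomized online embeddings [10], and embeddings that may shrink earlier distances [4], have likewise been judged by multiplicative stretch. We need data that stay within $\varepsilon$ of a tree, and a way of defeating many trees at once.

### 2.2. Probes

Fix an integer $k\ge1$ and a step $g>0$. We build rooted trees whose leaves all lie at depth $H=\max\{1/2,\,2kg\}$ and part at depths of at most $H/2$. Thus $d_{xy}=2H-2u(x,y)$. Whenever $kg\le1/4$, all correlations lie between 1/3 and 2/3, so the examples do not depend on weak correlations. Any leaves left over by a construction are joined to the root, and their distances are reported exactly.

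We start with a *base* of four leaves $a,b,a',b'$, where

$$u(a,b)=u(a',b')=kg/3$$

and the other four values are 0. Their distances are reported exactly. The weight of $ab|a'b'$ is

$$D=2kg/3,$$

so a tree that contains the base must display $ab|a'b'$ or have defect at least $D$. We show that displaying it leads to the same defect later.

Call a pair $(y,y')$ *torn* in a tree if that tree displays $yb|y'b'$. A torn pair stays torn in all descendants. Say that the pair has *level* $j$ if $u(y,y')=jg$. The pair $(a,a')$ has level 0, and it is torn exactly when $ab|a'b'$ is displayed.

A *probe* of a pair $(y,y')$ of level $j<k$ is a new leaf $x$ whose path follows that of one member $z\in\{y,y'\}$ down to depth $(j+1)g$, and then departs by a link of its own. For each earlier leaf $w$,

$$u(x,w)=\min\{(j+1)g,\ u(z,w)\}.\tag{4}$$

The choice of $z$ is the *secret* of the probe. The *successor* pair is $(y,x)$ if $z=y$, and $(x,y')$ if $z=y'$. It has level $j+1$.

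**Lemma 2.1.** (a) *If a tree contains the probe $x$ and tears $(y,y')$, then for at least one value of the secret it tears the successor pair.*

(b) *If a tree tears a pair of level $k$ obtained from $(a,a')$ by successive probes, its defect is at least $D$.*

**Proof.** (a) Take a link separating $y,b$ from $y',b'$. If $x$ lies on the side of $y$, then $(x,y')$ is torn. Otherwise $(y,x)$ is torn.

(b) The tree displays $yb|y'b'$, so it does not display $yy'|bb'$. By (4) and induction, $u(y,b)$ and $u(y',b')$ are at most $kg/3$. They cannot both be positive, for then (2) would give $u(b,b')>0$. By (3), $\ell(yy'|bb')\ge kg-kg/3=D$. ∎

A value of the secret as in (a) is called *losing* for the tree.

The secret can be concealed. By (2), the quantity $\min\{u(z,w),jg\}$ is the same for both choices of $z$. For the probe $x$ and each earlier $w$, we report $\hat d_{xw}=2H-2\hat u(x,w)$, where

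$$\hat u(x,w)=\begin{cases}u(x,w)&\text{if }u(x,w)<jg,\\ (j+\frac12)g&\text{otherwise.}\end{cases}\tag{5}$$

By (4), these estimates are $g$-accurate.

A *round* is a sequence of probes of existing pairs, all of the same level $j$. The estimates (5) depend only on the tree down to depth $jg$, so **the estimates of a round do not depend on its secrets**. The procedure can learn about those secrets in the next round, but by then it has placed the probes. Until we turn to samples, we take $g=\varepsilon$.

### 2.3. Deterministic procedures

Against a single tree we present one probe, see where it is placed, and give its secret a losing value. A procedure of width $R$ can hedge by placing the probe differently in different trees. We show that $2R-1$ probes per round exhaust its capacity to do so.

Call a held tree *live* if its four-leaf ancestor displays $ab|a'b'$. Suppose that at the start of a round each live tree tears some pair of level $j$. Assign one such pair to each live tree, and let its descendants inherit the assignment. At most $R$ pairs are involved, and all are initially *unsettled*.

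When a probe is placed in a tree assigned to the probed pair, we record a losing value. Records are inherited too. Thus a tree whose pair has received $q$ probes carries a binary string of length $q$.

The round proceeds in passes. In pass $q=1,2,\dots$ each unsettled pair receives one more probe. After the pass, an unsettled pair becomes *settled* if some string of length $q$ is carried by none of the trees assigned to it. We then set its $q$ secrets to the complement of that missing string.

Every string actually carried differs from the missing one somewhere, and at that position the secret is losing. Hence every tree assigned to a settled pair tears a pair of level $j+1$, and so do its descendants.

A pair still unsettled after pass $q$ has at least $2^q$ trees assigned to it, so there are at most $\lfloor R/2^q\rfloor$ such pairs. The round therefore ends after at most

$$R+\lfloor R/2\rfloor+\lfloor R/4\rfloor+\cdots\le 2R-1$$

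probes. Postponing the choice of secrets was legitimate, because the estimates did not depend on them.

After $k$ rounds, each live tree has defect at least $D$ by Lemma 2.1(b). Each other tree has an ancestor with defect at least $D$. This yields:

**Theorem 2.2.** *For every deterministic nonretracting procedure of width $R$, and $n\ge4$, there are a tree with $n$ leaves and $\varepsilon$-accurate estimates on which the loss is at least*

$$\frac23\left\lfloor\frac{n-4}{2R-1}\right\rfloor\varepsilon,$$

*whichever of its trees the procedure names.*

**Example 2.3.** Let $n=254$, $R=1$ and $\varepsilon=0.001$. All correlations lie between 1/3 and 2/3, and each is reported to about one part in a thousand. Yet any deterministic insertion procedure can be driven to defect 1/6. By (1), every choice of link strengths on its tree then misstates some correlation by a factor of at least $e^{1/12}\approx1.087$.

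### 2.4. Randomized procedures

If the procedure tosses coins, the secrets must be chosen in advance. We choose them by independent fair coins and run many trials side by side.

Put $A=\lceil2\ln(2nR)\rceil$ and start $4^kA$ *chains*, all at the pair $(a,a')$. In each of $k$ rounds, every chain probes its current pair and moves to the successor. This uses $4+k4^kA$ leaves.

A chain *survives* in a live tree if each of its secrets so far has equaled the losing value recorded along that tree's ancestry. Its current pair is then torn, so a losing value can be recorded for its next probe.

Suppose that after $j<k$ rounds every live tree has at least $4^{k-j}A$ surviving chains, as is true for $j=0$. Condition on the procedure's coins and on the secrets of these rounds. The trees held at the end of the next round are then determined, together with their records, while the new secrets remain independent and fair.

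If the ancestor of one of these trees had $X$ survivors, the tree itself has a binomial number of survivors, with parameters $X$ and 1/2. By Hoeffding's inequality this number falls below $X/4$ with probability at most $e^{-X/8}$. Summing over trees and rounds, the supposition fails at some stage $j\le k$ with probability at most

$$R\sum_{i\ge1}e^{-4^iA/8}\le R\sum_{i\ge1}e^{-iA/2}\le2Re^{-A/2}\le 1/n.$$

Otherwise every final live tree tears a pair of level $k$. We obtain:

**Theorem 2.4.** *Let $k\ge1$ be an integer with $4+k4^k\lceil2\ln(2nR)\rceil\le n$. There is a distribution over $n$-leaf trees with $\varepsilon$-accurate estimates under which every nonretracting procedure of width $R$, randomized or not, has loss at least $2k\varepsilon/3$ with probability at least $1-1/n$. For $R\le2^{\sqrt n}$ one may take $k=(\frac14-o(1))\log n$.*

By averaging, each procedure fails with this probability on some fixed input. Theorems 2.2 and 2.4 together give the deterministic bound $\Omega((n/R+\log n)\varepsilon)$ for $R\le2^{\sqrt n}$.

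### 2.5. Shuffled leaves and sampled data

So far both the order and the errors have been chosen against the procedure. For width 1, a logarithmic penalty remains when either is left to chance.

Let $k=\lfloor\frac14\log n\rfloor$. A *ladder* is a base followed by one chain of $k$ probes, with independent fair secrets. We use many ladders, which share only the root.

When a probe is placed, *designate* a value for its secret. This is a losing value if the probed pair is torn, and a fixed value otherwise. A ladder *succeeds* if all its secrets equal their designated values. The loss is then at least $D$: either the base was not displayed when it was completed, or Lemma 2.1 applies.

*Random order.* Replace the $i$th of the $k+4$ leaves of each ladder by a group of $2^{k+4-i}$ twins, which part at depth $H/2$. Distances within a group are reported exactly, and distances between groups as before. There is room for $m=\lfloor n/2^{k+4}\rfloor$ ladders. Now shuffle all the leaves.

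Call a ladder *orderly* if its groups first appear in their original order. The order of first appearances is generated by repeatedly drawing one of the remaining groups with probability proportional to its size. Each group outnumbers all later groups combined, so a ladder is orderly with probability at least $2^{-(k+3)}$, independently of the others. In an orderly ladder we represent each group by its first arrival.

Fix the order, the procedure's coins, and the secrets of the ladders that are not orderly. Examine the remaining probes as they arrive. A secret affects only estimates involving later groups of its own ladder, so each designated value is a function of secrets already examined. The secrets therefore match their designated values independently, with probability 1/2 each. The probability that no orderly ladder succeeds is at most

$$\exp(-m2^{-2k-3})=\exp(-\Omega(n^{1/4})).$$

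**Theorem 2.5.** *For large $n$, every nonretracting procedure of width 1, randomized or not, has a tree with $\varepsilon$-accurate estimates on which its loss is at least $\frac23\lfloor\frac14\log n\rfloor\varepsilon$ with probability at least $1-1/n$, when the leaves arrive in uniformly random order.*

*Sampling error.* Now let the data be $N$ independent samples from the symmetric model. Each leaf brings its $N$ values, which the procedure may use in any way. Given $0<\delta\le1/6$, take $g=3\delta/(2k)$, so that $D=\delta$ and $kg\le1/4$. Present $m=\lfloor n/(k+4)\rfloor$ ladders, without twins, one after another.

If $g\sqrt N\le1/400$, each secret equals its designated value with probability at least 1/4, conditionally on all earlier data and secrets (see Appendix B). Each ladder then succeeds with conditional probability at least $4^{-k}\ge n^{-1/2}$, and all fail with probability at most $\exp(-m/\sqrt n)$. This proves:

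**Theorem 2.6.** *Let $n$ be large, $0<\delta\le1/6$, and*

$$N\le\left(\frac{\lfloor\frac14\log n\rfloor}{600\,\delta}\right)^2.$$

*For every nonretracting procedure of width 1 that uses $N$ samples, randomized or not, there is a symmetric model, with all leaf correlations between 1/3 and 2/3, on which the loss is at least $\delta$ with probability at least $1-1/n$.*

In symmetric models with correlations of at least 1/3, Hoeffding's inequality gives $(\delta/9)$-accurate estimates from $O(\delta^{-2}\log n)$ samples, with probability at least $1-1/n$. By Section 1.1, these suffice for defect below $\delta$ when seen all at once. Forbidding retraction thus raises the order of the sample size.

## 3. Structuring by Agreement

### 3.1. Clustering as an agreement problem

A rooted tree can be built by giving each leaf, at each depth, a label naming its cluster. Leaves that stay together well below that depth should receive the same label, although each is labeled on arrival, from its own inaccurate view of its predecessors.

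This resembles consensus among processors. The probes of Section 2 prolong a disagreement much as the adversary of Fischer, Lynch and Paterson [7] prolongs indecision. Approximate agreement on a real number is easier than exact agreement [6]. In particular, if every two participants hear from a common source, taking midpoints halves their disagreement (Charron-Bost, Függer and Nowak [3]).

Names of clusters cannot be averaged, but arrival times can. We let nearby leaves agree approximately on a *date*, round it, and read their label from the clusters as they stood on that date. The rounding uses shifted grids, as in Hochbaum and Maass [9].

We also let a leaf copy the label of its nearest predecessor when that predecessor is very near. This is a form of the greedy rule analyzed in [11]. Its purpose is to ensure that a lasting disagreement consumes many leaves, so that few of the shifts can be spoiled.

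### 3.2. Levels and classes

Number the leaves $1,\dots,n$ by arrival, and root $T^*$ at leaf 1. For $x\ne y$ we then have $u(x,y)=\frac12(d_{1x}+d_{1y}-d_{xy})$, with $d_{11}=0$. Let $s(x,y)$ be the same expression in the estimates, and put $s(x,x)=\infty$. We measure lengths in units of $3\varepsilon$, so that $s$ and $u$ differ by at most 1/2.

By (2), the relation $u(x,y)\ge t$ is an equivalence. We call its classes *$t$-classes*. The procedure cannot observe them, but it can observe whether $s(x,y)\ge t+\frac12$, in which case we say that $x$ *sees $y$ at level $t$*. We have

$$u(x,y)\ge t+1\ \Longrightarrow\ x\text{ sees }y\text{ at level }t\ \Longrightarrow\ u(x,y)\ge t.\tag{6}$$

For $x>1$, let $p(x)$ be an earlier leaf maximizing $s(x,\cdot)$, and let $h(x)=\max_{y<x}u(x,y)$. Then

$$h(x)\le s(x,p(x))+\tfrac12\le u(x,p(x))+1.\tag{7}$$

Fix positive integers $Q$ and $B$, and put

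$$K=\lceil\log(nQ)\rceil,\qquad L=K+B+2.$$

The procedure has $Q$ variants, one for each *shift* $r\in\{0,\dots,Q-1\}$.

### 3.3. A labeling procedure

For each $t\in\{L,2L,3L,\dots\}$, write $t'=t+K+2$. When leaf $x$ arrives, its label $\lambda_t(x)$ is computed as follows and is never changed.

*Step 1. Choosing a date.* Set $\tau_0(x)=x$. For $i=1,\dots,K$, let $\tau_i(x)$ be the midpoint of the least and greatest values of $\tau_{i-1}(y)$, over the leaves $y\le x$ that $x$ sees at level $t+1+i$. Set

$$m(x)=\lfloor\tau_K(x)+r/Q\rfloor.$$

*Step 2. Reading a name.* Form the graph on $1,\dots,m(x)$ in which two leaves are adjacent if they see each other at level $t$. Take a vertex $y$ that $x$ sees at level $t+1$. Let $\nu(x)$ be the earliest leaf in the component of $y$.

*Step 3. Copying.* If $x>1$ and $x$ sees $p(x)$ at level $t'$, set $\lambda_t(x)=\lambda_t(p(x))$. Otherwise set $\lambda_t(x)=\nu(x)$.

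We establish four properties of these labels.

**(i) The label of $x$ is well defined and lies in the $t$-class of $x$.**

Let $f$ be the earliest member of the $(t+2)$-class of $x$. Step 1 consults only members of this class that are no later than $x$. By induction $f\le\tau_i(x)\le x$, and so $f\le m(x)\le x$. By (6), $x$ sees $f$ at level $t+1$, so the vertex required in Step 2 exists.

Any such vertex lies in the $(t+1)$-class of $x$. The members of that class see one another at level $t$, so those present in the graph lie in one component. Consequently *$\nu(x)$ depends only on $m(x)$ and the $(t+1)$-class of $x$*. By (6), the component lies within the $t$-class of $x$. Copying also stays within that class.

**(ii) On each $(t+2+i)$-class, the values of $\tau_i$ span at most $(n-1)2^{-i}$.**

This is clear for $i=0$. For $i\ge1$, let $C$ be such a class, with earliest member $f$. Let $\alpha$ and $\beta$ be the least and greatest values of $\tau_{i-1}$ on the $(t+1+i)$-class containing $C$, and put $\gamma=\tau_{i-1}(f)$.

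By (6), at level $t+1+i$ each $x\in C$ sees $f$ and sees nothing outside the larger class. The least value it consults is therefore in $[\alpha,\gamma]$, and the greatest is in $[\gamma,\beta]$. Hence

$$\frac{\alpha+\gamma}2\le\tau_i(x)\le\frac{\gamma+\beta}2 .$$

This interval has length $(\beta-\alpha)/2$, which completes the induction.

**(iii) On each $t'$-class $M$, the label is constant for all shifts but at most one.**

Let $\alpha$ and $\beta$ now be the least and greatest values of $\tau_K$ on $M$. They do not depend on $r$, and $\beta-\alpha<1/Q$ by (ii). If $m(x)$ varies on $M$, then $(\alpha,\beta]$ contains $z-r/Q$ for some integer $z$. The interval contains at most one multiple of $1/Q$, so this happens for at most one $r$.

For every other shift, $\nu$ is constant on $M$, by (i). Copying stays within $M$, so $\lambda_t$ is constant there as well.

For the last property, define the *source* of $x$ as the leaf reached by following the copying of Step 3 until it stops. Sources do not depend on the shift, and leaves with the same source have the same label. Call a $t'$-class *exposed* if it contains leaves $x,y$ with different sources and $u(x,y)\ge t'+B$.

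**(iv) Over all values of $t$, there are at most $(n-1)/B$ exposed classes.**

Start with such a pair in an exposed class $M$, and always write $x$ for the later member. As long as $u(x,y)\ge t'+1$, we have

$$s(x,p(x))\ge s(x,y)\ge t'+\tfrac12,$$

so $x$ copies $p(x)$. Replace $x$ by $p(x)$ and repeat. The two leaves remain in $M$, and they remain distinct because their sources differ. The sum of their indices decreases, so the process must stop, with $u(x,y)<t'+1$.

For each $j=1,\dots,B$ there is therefore a step at which

$$u(x,y)\ge t'+j>u(p(x),y).$$

By (2), $u(x,p(x))<t'+j$. Using (7) and $h(x)\ge u(x,y)$, we get

$$t'+j\le h(x)<t'+j+1.$$

Thus $M$ contains $B$ distinct leaves whose values of $h$ lie in $[t'+1,t'+B+1)$. These intervals are disjoint for different $t$, and the classes for the same $t$ are disjoint. Each of the leaves $2,\dots,n$ is therefore counted at most once, which proves (iv).

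Call a shift *good* if, for every $t$, the label $\lambda_t$ is constant on every exposed $t'$-class. By (iii) and (iv), all but at most $(n-1)/B$ shifts are good. Since $t'+B=t+L$, a good shift satisfies, for all $x$, $y$ and $t$,

$$u(x,y)\ge t+L\ \Longrightarrow\ \lambda_t(x)=\lambda_t(y)\ \Longrightarrow\ u(x,y)\ge t.\tag{8}$$

### 3.4. From labels to trees

For each $j\ge0$, group together the leaves that agree on $\lambda_L,\dots,\lambda_{jL}$. These clusters are nested. For large $t$ each leaf sees only itself and is its own label, so the clusters end in singletons and define a tree.

The tree displays $wx|yz$ exactly when some cluster contains one of the two pairs and neither member of the other. This depends only on the labels of the four leaves. An arrival therefore leaves the topology of the earlier leaves unchanged, and each variant is an insertion procedure.

The labels depend on $t$ only through comparisons of the values $s(x,y)$ with $K+3$ thresholds. As $t$ grows, the outcomes change at most $n^2(K+3)$ times. Repeated levels can be skipped, so each variant runs in time polynomial in $n$ and $K$.

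Now take a good shift, and suppose $\ell(wx|yz)\ge4L$. In $T^*$, consider the path joining the $w$–$x$ path to the $y$–$z$ path. Let $q$ be the depth of its point nearest the root. One of its ends, say the one on the $w$–$x$ path, has depth at least $q+2L$. Then

$$u(w,x)\ge q+2L,\qquad u(w,y)\le q,\qquad u(w,z)\le q.$$

Choose a multiple $t$ of $L$ in $(q,q+L]$. By (8), $w$ and $x$ agree on every label up to $\lambda_t$, while $y$ and $z$ differ from them on $\lambda_t$. So $wx|yz$ is displayed. Returning to the original units, we have:

**Theorem 3.1.** *For every tree, every order of arrival and all $\varepsilon$-accurate estimates, all but at most $(n-1)/B$ of the $Q$ variants produce a tree of defect at most*

$$12\,(\lceil\log(nQ)\rceil+B+2)\,\varepsilon.$$

For a randomized procedure, take $Q=n^2$ and $B=1$, and draw the shift uniformly.

For a deterministic procedure of width $R$, take $Q=\min\{R,n\}$ and $B=\lceil n/Q\rceil$, and run all the variants. Since $(n-1)/B<Q$, some shift is good. Weights computed from $\hat d$ are accurate to $2\varepsilon$, so naming the tree of least estimated defect costs at most a further $4\varepsilon$.

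**Corollary 3.2.** *Given $n$, $\varepsilon$ and $\varepsilon$-accurate estimates, polynomial-time insertion procedures achieve the following.*

(a) *With width 1 and one random number from $n^2$ possibilities, the loss on any fixed input is at most $(36\log n+48)\varepsilon$ with probability at least $1-1/n$.*

(b) *With width $R$ and no randomization, the loss is at most $(12n/R+24\log n+52)\varepsilon$.*

This completes the table of Section 1.3. The amount of randomness in (a) is also of the right order. The possible runs of a procedure that uses $b$ random bits form a deterministic procedure of width $2^b$. By Theorem 2.2, loss $O(\varepsilon\log n)$ requires $b\ge\log n-\log\log n-O(1)$.

### 3.5. Conclusions and open questions

Pearl's diagnosis holds for the whole class of methods to which his belongs: the inability to retract is by itself enough to amplify errors without bound. Consulting more triplets cannot bring the worst-case amplification below order $n$. A random shift brings it down to order $\log n$, as do about $n/\log n$ trees grown side by side. Increasing their number to $2^{\sqrt n}$ gains at most a further constant factor.

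Two matters remain unsettled. First, for symmetric models with correlations of at least 1/3, Corollary 3.2(a) achieves loss $\delta$ with high probability from $O(\delta^{-2}\log^3n)$ samples, while Theorem 2.6 requires only $\Omega(\delta^{-2}\log^2n)$. We have not determined the exponent. Second, our procedures are given $\varepsilon$ in advance. We do not know whether the same bounds can be met when it must be inferred from the data.

## Appendix A. The Defect and the Best Fit

Suppose $T$ does not display $wx|yz$. Then all distances $d'$ on $T$ satisfy

$$d'_{wy}+d'_{xz}\le d'_{wx}+d'_{yz}.$$

Comparing with $d$ gives $2\ell(wx|yz)\le4\max|d'-d|$, which is the left half of (1).

For the right half, root both $T$ and $T^*$ at leaf 1. In $T$, give each leaf $x$ the depth $d_{1x}$. Give each internal node the least value of $u$ on pairs of distinct leaves below it. Depths do not decrease away from the root, so they define nonnegative link lengths. The resulting distances $d'$ from leaf 1 are exact.

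Let $x,y\ne1$ have lowest common ancestor $v$ in $T$. By (2), the depth of $v$ equals $u(x,z)$ for some leaf $z\ne x$ below $v$. Hence

$$d'_{xy}-d_{xy}=2\,[u(x,y)-u(x,z)]\ge0.$$

If $z=y$, this is 0. Otherwise the bracket equals $\ell(xy|z1)$, by (3). Since $z$ lies below $v$, the tree $T$ does not display $xy|z1$, and the bracket is at most $\Delta(T)$.

## Appendix B. Samples Do Not Reveal a Secret

Here $H=1/2$, and all paths part at depth at most 1/4. Since $(1-e^{-1/4})/2>0.1$, the leaves are independent given all hidden values down to depth 1/4, and each takes either sign with probability between 0.1 and 0.9.

Fix the earlier secrets, and let $x$ probe a pair $(y,y')$ of level $j$. Consider a single sample. Let $v$ be the hidden variable where $y$ and $y'$ part, and let $w,w'$ be the hidden variables at depth $(j+1)g$ on their paths.

The branch from $v$ toward $y$ contains at most two earlier leaves, namely $y$ and, if $y$ belongs to the base, possibly its partner. Indeed, every earlier probe of this ladder departed at depth at most $jg$, and other ladders share only the root.

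Given $v$ and the leaves outside this branch, the event $w\ne v$ has probability $(1-e^{-g})/2\le g/2$. Observing the leaves in the branch multiplies that probability by at most $0.9^2/0.1^2=81$. The same holds for $w'$. So, for all values of the earlier leaves,

$$P(w\ne w'\mid\text{earlier leaves})\le81g.$$

The probe is a noisy copy of $w$ or of $w'$, according to its secret, with the same noise in both cases. Its two conditional probabilities $\theta,\theta'$ of being $+1$ therefore lie in $[0.1,0.9]$ and differ by at most $81g$. The Kullback–Leibler divergence between them is at most

$$\frac{(\theta-\theta')^2}{\theta'(1-\theta')}\le(270g)^2.$$

Given the earlier data, the $N$ values of $x$ are independent under either secret. By Pinsker's inequality, the total variation distance $V$ between their two possible laws satisfies

$$V\le270\,g\sqrt{N/2}<\tfrac12\qquad\text{when }g\sqrt N\le1/400.$$

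The secret is fair and independent of the earlier data, the earlier secrets and the procedure's coins. Given these, the designated value is a function of the $N$ values of $x$. It therefore equals the secret with probability at least $(1-V)/2\ge1/4$.
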